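# Sinkhorn's algorithm for the stochastic optimal control problem with fixed marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the control problem with fixed marginals of Mikami and Thieullen, with noise of variance $\varepsilon\in(0,1]$ and compactly supported marginals. The Lagrangian is smooth, its Hessian in the drift is bounded and uniformly positive, and its derivatives satisfy quadratic growth bounds. We prove that the convexity of the value in the terminal law is bounded above and below by that of the entropy. It follows that a Sinkhorn iteration converges exponentially whenever the value is finite, and that the optimal drift is stable in relative entropy. If the initial law is regular, for example with a density bounded above and below on a Lipschitz domain, the contraction factor is $1-c\varepsilon$, uniformly in the terminal law. This order is optimal. For such initial laws we obtain the same order for the classical Sinkhorn algorithm with a bounded continuous semiconcave cost.

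*Keywords:* Stochastic control; Duality; Sinkhorn's algorithm; Relative entropy; Harnack inequality

## 1. Introduction

Let $L(t,x;u):[0,1]\times\mathbf R^d\times\mathbf R^d\to[0,\infty)$ be convex in $u$, let $0<\varepsilon\le1$, and write $\mathcal M_1(E)$ for the Borel probability measures on $E$. Let $X$ be the coordinate process on $C([0,1];\mathbf R^d)$, and let $\mathcal A$ be the set of laws $Q$ under which

$$X(t)=X(0)+\int_0^t\beta_Q(s)\,ds+\sqrt\varepsilon\,W(t).$$

Here $\beta_Q$ is progressively measurable with $\int_0^1|\beta_Q|^2dt<\infty$ a.s., and $W$ is a Brownian motion, both for the filtration of $X$. Denote the law of $X(t)$ by $Q_t$, and put

$$J(Q):=E_Q\Big[\int_0^1L(t,X(t);\beta_Q(t))\,dt\Big],\qquad V(P_0,P_1):=\inf\{J(Q)\mid Q\in\mathcal A,\ Q_0=P_0,\ Q_1=P_1\}.\tag{1.1}$$

Mikami and Thieullen [18] proved that $V(P_0,P_1)$ is the supremum of $\int\varphi(1,\cdot)\,dP_1-\int\varphi(0,\cdot)\,dP_0$ over classical solutions of

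$$\partial_t\varphi+\frac\varepsilon2\triangle\varphi+H(t,x;D_x\varphi)=0,\qquad H(t,x;z):=\sup_u\{\langle z,u\rangle-L(t,x;u)\},\tag{1.2}$$

with $\varphi(1,\cdot)\in C_b^\infty$. They recovered the optimal drift as a limit of $D_zH(t,x;D_x\varphi_n)$ along some maximizing sequence. Two questions remain. How can such a sequence be constructed, with a rate? How does the optimal drift depend on $P_1$?

When $L=|u|^2/2$, (1.1) is Schrödinger's problem and the first question is answered by Sinkhorn's algorithm. For bounded costs the algorithm contracts Hilbert's projective metric, by a factor $1-e^{-C/\varepsilon}$ [3,10]. Chizat, Delalande and Vaškevičius [5] improved this to $1-c\varepsilon^2$ for semiconcave costs when one marginal has a bounded log-density. They reached $1-c\varepsilon$ under stronger hypotheses, such as log-concavity together with the quadratic cost. Chiarini, Conforti, Greco and Tamanini [4] derived exponential convergence from entropic stability estimates, using semiconcavity of the potentials and a transport inequality for a marginal. See [8,11] for recent extensions to other entropic problems.

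These results use the fact that $e^{\varphi/\varepsilon}$ is a linear integral transform of its terminal value. That fact is already lost for $L=\langle a(t,x)u,u\rangle$ with a non-scalar matrix $a$. Teter and Halder [21] point out that this case needs a new algorithm. For more general costs, Tan and Touzi [20] use a discretized dual gradient method, and Buet-Golfouse, Després, Kazeykina and Ren [2] study a mirror flow on the torus.

We consider the following iteration, in which $p_1$ is the density of $P_1$. Given a terminal reward $f_n$, solve the control problem with free terminal law, and let $\rho_n$ be the terminal density of its solution. Formally this means solving (1.2) backward and a Fokker–Planck equation forward. Then put

$$f_{n+1}:=f_n+\tau\varepsilon\log\frac{p_1}{\rho_n}.\tag{1.3}$$

For $L=|u|^2/2$ and $\tau=1$ this is Sinkhorn's algorithm.

Suppose that $L$ is smooth, that $\lambda I\le D_u^2L\le\Lambda I$ with $\lambda>0$, that the growth bounds (A.2) below hold, and that the marginals are supported in a fixed cube. Our main theorem says that, for a constant $B$,

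$$V(P_0,\cdot)-\lambda\varepsilon\,\mathrm{Ent}\quad\text{and}\quad B\,\mathrm{Ent}-V(P_0,\cdot)\quad\text{are both convex},\tag{1.4}$$

where $\mathrm{Ent}$ is the entropy $\int\rho\log\rho\,dx$. If $P_0$ is regular in the sense of (A.3) below, $B$ does not depend on $\varepsilon$. We deduce that (1.3), with $0<\tau\le\lambda$, contracts the duality gap by the factor $1-\tau\varepsilon/B$ for every terminal law of finite cost. We know of no earlier exponential rate for (1.3) beyond the case in which (1.2) can be linearized. For regular $P_0$ our rate also improves the general rate of [5] in the classical case.

The first half of (1.4) is a quantitative form of the mixing argument in [18, Lemma 3.2]. The second half is harder, because splitting a process according to its end point destroys its initial law. We prove it in four steps.

1. A Harnack inequality bounds the energy that an optimal process spends in $[0,1/2]$, whatever the terminal reward.
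2. The value function is therefore jointly semiconvex in the starting point and the reward.
3. Prékopa's theorem then bounds the Hessian of the dual functional from below by a variance.
4. We invert this bound and integrate it along mixtures of terminal laws. No bound on the rewards is needed, and no power of $\varepsilon$ is lost.

Several of these ideas have earlier sources. The Harnack inequality is proved by the method of Li and Yau [15]. The use of the Brascamp–Lieb and Prékopa inequalities for the strong convexity of a Kantorovich functional is due to Delalande and Mérigot [7]; see [5,6] for the entropic case. The view of Sinkhorn's algorithm as a mirror descent is due to Léger [12]; see also [1]. Linear convergence of mirror descent under two-sided relative convexity is a principle of Lu, Freund and Nesterov [17].

Section 2 contains the statements, Section 3 the lemmas, and Section 4 the proofs. The example showing that the rate is optimal is in the Appendix.

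## 2. Convexity theorem and applications

Fix a closed cube $K\subset\mathbf R^d$ and $P_0\in\mathcal M_1(K)$, and write $V(\nu):=V(P_0,\nu)$. We use the following assumptions.

**(A.1)** $L\ge0$ is of class $C^\infty$, and $\lambda I\le D_u^2L\le\Lambda I$ for some $0<\lambda\le\Lambda$.

**(A.2)** For some $A>0$,
$$L+|\partial_tL|+|D_xL|+|D_x^2L|\le A(1+|u|^2),\qquad|D_xD_uL|\le A(1+|u|).$$

**(A.3)** There are $M\ge1$, at most countably many log-concave $m_j\in\mathcal M_1(K)$, and $c_j\ge0$ such that $\sum_jc_jm_j\le MP_0$ and
$$\mathrm{Var}_{P_0}(g)\le\sum_jc_j\mathrm{Var}_{m_j}(g)\quad\text{for all bounded Borel }g.$$

The letters $C,C_0,C_1,\dots$ denote positive constants depending only on $d,\lambda,\Lambda,A$ and $K$.

**Remark 2.1.** (i) (A.1) and (A.2) hold for $L=\frac12\langle a(u-\xi),u-\xi\rangle+c$, where $a,\xi,c$ are $C_b^\infty$ functions of $(t,x)$, $a$ is symmetric and uniformly positive definite, and $c\ge0$. They also hold for $L=|u|^2+(1+|u|^2)^{1/2}$.

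(ii) (A.3) holds with $M=\kappa^2$ if $\kappa^{-1}m\le P_0\le\kappa m$ for a log-concave $m\in\mathcal M_1(K)$. It also holds if $P_0$ has a density bounded above and below on a John domain, in particular on a connected Lipschitz domain. In that case the $m_j$ are uniform laws on cubes with bounded overlap, and the variance inequality is the gluing lemma of Letrouit and Mérigot [14, Section 3].

Let $\mathrm{KL}$ denote relative entropy. For probability measures $m_0,m_1$ and $0<\theta<1$, put $m_\theta:=(1-\theta)m_0+\theta m_1$ and

$$\mathrm{JS}_\theta(m_0,m_1):=(1-\theta)\mathrm{KL}(m_0|m_\theta)+\theta\,\mathrm{KL}(m_1|m_\theta).$$

For a functional $F$, put $\delta_\theta F(m_0,m_1):=(1-\theta)F(m_0)+\theta F(m_1)-F(m_\theta)$. Then $\mathrm{JS}_\theta=\delta_\theta\mathrm{KL}(\cdot|m)$ for any reference measure $m$ for which the terms are finite. Thus the next theorem is the precise form of (1.4).

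**Theorem 2.1** (Convexity Theorem). *Suppose that (A.1) and (A.2) hold. There is $B\in[\Lambda\varepsilon,e^{C/\varepsilon}]$ such that, for all $\nu_0,\nu_1\in\mathcal M_1(K)$ and $0<\theta<1$,*

$$V(\nu_\theta)+\lambda\varepsilon\,\mathrm{JS}_\theta(\nu_0,\nu_1)\le(1-\theta)V(\nu_0)+\theta V(\nu_1)\le V(\nu_\theta)+B\,\mathrm{JS}_\theta(\nu_0,\nu_1).\tag{2.1}$$

*If (A.3) also holds, one can take $B\le CM$, uniformly in $\varepsilon\in(0,1]$.*

Below, $B$ is always this constant.

**Corollary 2.1.** *Suppose that (A.1) and (A.2) hold. Let $\nu,\nu'\in\mathcal M_1(K)$ have finite cost, and let $Q,Q'$ be the corresponding minimizers in (1.1), which exist and are unique. Then*

$$\frac12E_{Q'}\Big[\int_0^1|\beta_{Q'}-\beta_Q|^2dt\Big]\le\varepsilon\,\mathrm{KL}(Q'|Q)\le\frac B\lambda\,\mathrm{KL}(\nu'|\nu).\tag{2.2}$$

We now define the iteration. Fix $P_1\in\mathcal M_1(K)$ with $V(P_1)<\infty$. It has a density $p_1$, and we write $Q^*$ for the minimizer. For a Borel function $f:K\to[-\infty,\infty)$, put

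$$V^*(f):=\sup\{E_Q[f(X(1))]-J(Q)\},\tag{2.3}$$

where $Q$ ranges over the laws in $\mathcal A$ with $Q_0=P_0$, $Q_1(K)=1$, $J(Q)<\infty$ and $f\in L^1(Q_1)$. Call $f$ *admissible* if $f\in L^1(P_1)$ and $V^*(f)<\infty$. Its duality gap is

$$D(f):=V(P_1)-\int f\,dP_1+V^*(f)\ge0.$$

For example, $f=0$ is admissible and $D(0)\le V(P_1)$.

**Theorem 2.2.** *Suppose that (A.1) and (A.2) hold, that $P_0,P_1\in\mathcal M_1(K)$, and that $V(P_1)<\infty$.*

*(i) If $f$ is admissible, all maximizing sequences in (2.3) converge in total variation to the same law $Q^f\in\mathcal A$. In particular $Q^f$ is the maximizer whenever there is one. Moreover,*

$$\lambda\varepsilon\,\mathrm{KL}(Q^*|Q^f)\le D(f)\le B\,\mathrm{KL}(P_1|Q^f_1).\tag{2.4}$$

*(ii) Let $0<\tau\le\lambda$ and let $f_0$ be admissible. Put $Q^n:=Q^{f_n}$, and let $\rho_n$ be the density of $Q^n_1$. Define $f_{n+1}$ by (1.3) on $\{p_1>0\}$ and by $-\infty$ elsewhere. Then every $f_n$ is admissible, and*

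$$D(f_{n+1})\le D(f_n)-\tau\varepsilon\,\mathrm{KL}(P_1|Q^n_1)\le\Big(1-\frac{\tau\varepsilon}B\Big)D(f_n),\tag{2.5}$$

$$E_{Q^*}\Big[\int_0^1|\beta_{Q^*}-\beta_{Q^n}|^2dt\Big]\le\frac2\lambda\Big(1-\frac{\tau\varepsilon}B\Big)^nD(f_0).\tag{2.6}$$

*The $f_n$ converge in $L^1(P_1)$ to an admissible $f_\infty$ with $D(f_\infty)=0$.*

Under (A.3), a fixed reduction of the gap thus takes $O(1/\varepsilon)$ steps, with a constant independent of $P_1$. This order cannot be improved.

**Proposition 2.1.** *Let $d=1$, $L=u^2/2$, $\tau=1$, $K=[-2,2]$, $f_0=0$, and let $P_0$ be uniform on $[-1,1]$. There is $c>0$ such that, for every small $\varepsilon$, some $P_1\in\mathcal M_1(K)$ satisfies $V(P_1)\le1/c$ and $D(f_n)\ge c$ for all $n\le c/\varepsilon$.*

The proof also applies to static entropic transport. In the next theorem $K$ may be any compact convex subset of $\mathbf R^d$.

**Theorem 2.3.** *Suppose that $P_0\in\mathcal M_1(K)$ satisfies (A.3). Let $\mathcal Y$ be a compact metric space and $P_1\in\mathcal M_1(\mathcal Y)$. Let $c:K\times\mathcal Y\to[0,A]$ be continuous, with $c(x,y)-A|x|^2$ concave in $x$. Starting from $f_0=0$, put*

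$$\phi_n(x):=\varepsilon\log\int e^{(f_n(y)-c(x,y))/\varepsilon}P_1(dy),\qquad f_{n+1}(y):=-\varepsilon\log\int e^{-(\phi_n(x)+c(x,y))/\varepsilon}P_0(dx).$$

*Then, with $B':=\varepsilon+e^2MA(1+\max_K|x|^2)$ and with $\pi$ ranging over the couplings of $P_0$ and $P_1$,*

$$0\le\min_\pi\Big\{\int c\,d\pi+\varepsilon\mathrm{KL}(\pi|P_0\otimes P_1)\Big\}-\int f_n\,dP_1+\int\phi_n\,dP_0\le A\Big(1-\frac\varepsilon{B'}\Big)^n.$$

**Remark 2.2.** Theorems 2.1 and 2.2 do not cover unbounded marginals, nor Lagrangians whose growth is not quadratic. Remark 4.1 gives a weaker statement for unbounded marginals.

## 3. Lemmas

From (A.1) and (A.2) we have

$$\frac\lambda4|u|^2-C\le L\le\Lambda|u|^2+C,\qquad|D_uL|\le C(1+|u|).\tag{3.1}$$

The maximizing $u$ in the definition of $H$ is therefore bounded by $C(1+|z|)$, and

$$H\ge\frac{|z|^2}{4\Lambda}-C_0,\qquad|\partial_tH|+|D_xH|\le C(1+|z|^2).\tag{3.2}$$

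We use three known facts. Let $\mathcal W^m$ be the law of Brownian motion with variance $\varepsilon$ and initial law $m$.

**(F.1)** ([9,13] and [16, Chapter 7].) A law $Q$ belongs to $\mathcal A$ if and only if $Q\ll\mathcal W^{Q_0}$. Its density process satisfies $dZ=\varepsilon^{-1}Z\langle\beta_Q,dX\rangle$, and $\varepsilon\mathrm{KL}(Q|\mathcal W^{Q_0})=\frac12E_Q\int_0^1|\beta_Q|^2dt$. For $Q,Q'\in\mathcal A$ the first inequality in (2.2) holds.

**(F.2)** ([18, Lemma 3.1 and its proof].) The sets $\{Q\in\mathcal A\mid Q_0=m,\ J(Q)\le c\}$ are weakly compact. Hence $V$ is weakly lower semicontinuous, and the infimum in (1.1) is attained when it is finite.

**(F.3)** ([18, Lemma 3.3].) For $f\in C_b^\infty(\mathbf R^d)$, equation (1.2) has a bounded classical solution with bounded gradient and $\varphi(1,\cdot)=f$. It is the value function of the control problem with terminal reward $f$, and the value is attained.

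The last two facts are stated in [18] for $\varepsilon=1$. A dilation of $x$ reduces to that case, and (A.1), (A.2) imply the hypotheses made there.

By (3.1) and (F.1), $J(Q)$ is finite exactly when $\mathrm{KL}(Q|\mathcal W^{Q_0})$ is. So terminal laws of finite cost are absolutely continuous. Conversely, any bounded density on $K$ can be reached at finite cost from any initial law on $K$: join independent end points by Brownian bridges.

**Lemma 3.1.** *Suppose that (A.1) and (A.2) hold. Let $Q^0,Q^1\in\mathcal A$ have the same initial law. A proper mixture of them has finite cost if and only if both do. In that case*

$$\lambda\varepsilon\,\mathrm{JS}_\theta(Q^0,Q^1)\le\delta_\theta J(Q^0,Q^1)\le\Lambda\varepsilon\,\mathrm{JS}_\theta(Q^0,Q^1).$$

**Proof.** The first statement holds for relative entropy with respect to $\mathcal W:=\mathcal W^{Q^0_0}$, hence for $J$.

By (F.1), the pair $(Z,Z\beta_Q)$ depends affinely on $Q$. If $\ell(t,x;u)$ is convex in $u$ with at most quadratic growth, then $(Z,y)\mapsto Z\ell(t,x;y/Z)$ is convex. Therefore

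$$Q\mapsto E_Q\int_0^1\ell(t,X;\beta_Q)\,dt=E_{\mathcal W}\int_0^1Z\,\ell(t,X;\beta_Q)\,dt$$

is convex. Taking $\ell=L-\lambda|u|^2/2$ and $\ell=\Lambda|u|^2/2-L$ shows that $J-\lambda\varepsilon\mathrm{KL}(\cdot|\mathcal W)$ and $\Lambda\varepsilon\mathrm{KL}(\cdot|\mathcal W)-J$ are convex. □

The next lemma converts such inequalities into estimates near a minimum.

**Lemma 3.2.** *Let $\mathcal C$ be a nonempty convex set of probability measures on a Polish space. Let $F:\mathcal C\to\mathbf R$ have a finite infimum $F_*$. Suppose that $\delta_\theta F\ge\alpha\,\mathrm{JS}_\theta$ on $\mathcal C$ for all $\theta$, where $\alpha>0$.*

*(i) All minimizing sequences converge in total variation to the same $m_*$, and*
$$F(m)-F_*\ge\alpha\,\mathrm{KL}(m|m_*)\quad(m\in\mathcal C).$$

*(ii) Suppose in addition that $m_\theta\in\mathcal C$ implies $m_0,m_1\in\mathcal C$ and $\delta_\theta F(m_0,m_1)\le b\,\mathrm{JS}_\theta(m_0,m_1)$. Let $(m^j)$ be a minimizing sequence. Let $g\ge0$ be bounded with $\int g\,dm_*=1$, and put $g_j:=g/\int g\,dm^j$. Then*
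$$\limsup_{j\to\infty}F(g_jm^j)\le F_*+b\,\mathrm{KL}(gm_*|m_*).$$

**Proof.** (i) Pinsker's inequality gives $\mathrm{JS}_{1/2}(m,m')\ge\|m-m'\|^2/8$. Hence every minimizing sequence $(m^j)$ is Cauchy, and any two have the same limit. For $m\in\mathcal C$,

$$(1-\theta)F(m^j)+\theta F(m)-F_*\ge\alpha\theta\,\mathrm{KL}\big(m\,\big|\,(1-\theta)m^j+\theta m\big).$$

Let $j\to\infty$, divide by $\theta$, and let $\theta\to0$, using the lower semicontinuity of $\mathrm{KL}$.

(ii) For small $\theta$ and large $j$, the function $h_j:=(1-\theta g_j)/(1-\theta)$ is nonnegative, and $m^j=(1-\theta)h_jm^j+\theta g_jm^j$. We have $F(h_jm^j)\ge F_*$ and $\mathrm{KL}(h_jm^j|m^j)\le\|h_j-1\|_\infty^2=O(\theta^2)$. Thus

$$\theta\{F(g_jm^j)-F_*\}\le F(m^j)-F_*+b\theta\int g_j\log g_j\,dm^j+O(\theta^2).$$

Let $j\to\infty$, divide by $\theta$, and let $\theta\to0$. □

The constants in the following two lemmas do not depend on the terminal reward or on $\varepsilon$.

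**Lemma 3.3.** *Suppose that (A.1) and (A.2) hold, and let $\varphi$ be as in (F.3). For $x,y\in\mathbf R^d$ and $0<t<1$,*

$$\varphi(t,y)\le\varphi(0,x)+C\Big(1+\log\frac1{1-t}+\frac{|y-x|^2}t\Big).\tag{3.3}$$

**Proof.** Since $z:=D_x\varphi$ is bounded, the $W^{2,p}$ and Schauder estimates for the heat equation show that $\partial_t\varphi$ and $D_x^2\varphi$ are bounded. Also $\varphi$ is smooth for $t<1$. These bounds serve only to justify the maximum principle. Put

$$\gamma:=\frac1{8\Lambda},\qquad G:=\partial_t\varphi+\gamma|z|^2,\qquad\mathcal L:=\partial_t+\frac\varepsilon2\triangle+\langle D_zH,D_x\rangle.$$

Differentiating (1.2) and using (3.2),

$$\mathcal LG=\gamma\varepsilon|D_x^2\varphi|^2-\partial_tH-2\gamma\langle z,D_xH\rangle\ge\gamma\varepsilon|D_x^2\varphi|^2-C(1+|z|^3).$$

Moreover $-\frac\varepsilon2\triangle\varphi=\partial_t\varphi+H\ge G+\gamma|z|^2-C_0$. Where $G\ge2C_0$, it follows from $\varepsilon\le1$ that

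$$\varepsilon|D_x^2\varphi|^2\ge\frac\varepsilon d(\triangle\varphi)^2\ge\frac{G^2+4\gamma^2|z|^4}d.$$

The quartic term absorbs the cubic one. So, with $k:=2d/\gamma$, there is $C_1$ such that $\mathcal LG\ge G^2/k$ wherever $G\ge C_1$.

Put $g(t):=C_1+k/(1-t)$, so that $g'\le g^2/k$. The function $G-g$ is negative near $t=1$ and bounded before that time, and $\mathcal L(G-g)\ge0$ where it is positive. The drift of $\mathcal L$ is bounded, so the maximum principle gives $G\le g$.

Along the segment from $(0,x)$ to $(t,y)$, the derivative of $\varphi$ is at most $G+|y-x|^2/(4\gamma t^2)$. Integration gives (3.3). □

**Lemma 3.4.** *Suppose that (A.1) and (A.2) hold. Let $f:K\to\mathbf R$ be bounded and upper semicontinuous, and let $x\in K$. The functional $E_Q[f(X(1))]-J(Q)$ has a unique maximizer among the $Q\in\mathcal A$ with $Q_0=\delta_x$ and $Q_1(K)=1$. It satisfies*

$$E_Q\Big[\int_0^{1/2}|\beta_Q|^2dt\Big]\le C.\tag{3.4}$$

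**Proof.** Existence follows from (F.2) and uniqueness from Lemma 3.1. Let $\phi$ be the maximum. Extend $f$ by $-\infty$ outside $K$, choose $f_k\in C_b^\infty$ with $f_k\downarrow f$, and let $\varphi_k$ be given by (F.3).

We first show that $\varphi_k(0,x)\downarrow\phi$. Clearly $\varphi_k(0,x)\ge\phi$. The optimal laws for $f_k$ therefore have bounded cost, and by (F.2) they have a weak limit point $\bar Q$. For every $j$,
$$\lim_k\varphi_k(0,x)\le E_{\bar Q}[f_j(X(1))]-J(\bar Q).$$
Letting $j\to\infty$ shows that $\bar Q_1(K)=1$ and that the limit is at most $\phi$.

Let $Q$ be the maximizer and $1/2\le t<1$. Itô's formula and (1.2) give

$$\phi+E_Q\int_0^tL\,ds=E_Q\Big[f(X(1))-\int_t^1L\,ds\Big]\le E_Q[\varphi_k(t,X(t))].$$

Apply (3.3), let $k\to\infty$, and use (3.1). This gives

$$\mathcal E(t):=E_Q\int_0^t|\beta_Q|^2ds\le C\Big(1+\log\frac1{1-t}+E_Q|X(t)-x|^2\Big).$$

Put $r(t):=\int_t^1\|\beta_Q(s)\|_{L^2(Q)}ds$. This function is finite and nonincreasing. Since $X(1)\in K$, we have $\|X(t)-x\|_{L^2(Q)}\le C+r(t)$. Thus

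$$\mathcal E(t)\le C\Big(1+\log\frac1{1-t}+r(t)^2\Big).\tag{3.5}$$

By the Cauchy–Schwarz inequality, integration by parts and (3.5),

$$r(t)^2\le2\sqrt{1-t}\int_t^1\sqrt{1-s}\,d\mathcal E(s)\le\sqrt{1-t}\int_t^1\frac{\mathcal E(s)}{\sqrt{1-s}}\,ds\le C+C(1-t)r(t)^2.$$

Choose $t_*\in[1/2,1)$, depending only on the last constant, with $C(1-t_*)\le1/2$. Then $r(t_*)\le C$, and (3.5) bounds $\mathcal E(1/2)\le\mathcal E(t_*)$. □

Partition $K$ into congruent cubes $K_1,\dots,K_N$. Their boundaries are null for every terminal law of finite cost. For $a\in\mathbf R^N$, put
$$f_a(y):=\max\{a_i\mid y\in\overline{K_i}\}.$$
Let $\phi(x,a)$ and $Q^{x,a}$ be the maximum and the maximizer in Lemma 3.4 for $f=f_a$. Let $q(x,a)$ be the vector $(Q^{x,a}_1(K_i))_i$. On the simplex $\Sigma$ of probability vectors in $\mathbf R^N$, put

$$U(p):=\inf\{V(\nu)\mid\nu\in\mathcal M_1(K),\ \nu(K_i)=p_i\text{ for all }i\}.\tag{3.6}$$

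This function is finite, and it is convex by Lemma 3.1.

**Lemma 3.5.** *Suppose that (A.1) and (A.2) hold. The following statements are true, with constants independent of $N$.*

*(i) For $x\in K$ and $a,w\in\mathbf R^N$, with $q=q(x,a)$,*
$$\Lambda\varepsilon\log\sum_iq_ie^{w_i/(\Lambda\varepsilon)}\le\phi(x,a+w)-\phi(x,a)\le\lambda\varepsilon\log\sum_iq_ie^{w_i/(\lambda\varepsilon)}.\tag{3.7}$$

*(ii) For some $C_2$, the function $\phi(x,a)+C_2|x|^2$ is convex on $K\times\mathbf R^N$ and $C$-Lipschitz in $x$.*

*(iii) $\mathrm{KL}(q(x,a)|q(x',a))\le C/\varepsilon$ for $x,x'\in K$.*

*(iv) For every $a\in\mathbf R^N$,*
$$\sup_{p\in\Sigma}\{\langle a,p\rangle-U(p)\}=\int\phi(x,a)P_0(dx).\tag{3.8}$$

**Proof.** (i) Consider $F(Q):=J(Q)-E_Q[f_a(X(1))]$ on the laws of finite cost that start at $x$ and end in $K$. Any component of such a law again starts at $x$ and ends in $K$. So Lemmas 3.1 and 3.2 give

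$$F(Q)-F(Q^{x,a})\ge\lambda\varepsilon\,\mathrm{KL}(Q|Q^{x,a}).\tag{3.9}$$

They also give the reverse inequality, with $\Lambda$ in place of $\lambda$, when $dQ/dQ^{x,a}$ is bounded.

The upper bound in (3.7) follows from (3.9) and the entropy inequality $\int h\,dm'\le\mathrm{KL}(m'|m)+\log\int e^h\,dm$. For the lower bound, take $dQ/dQ^{x,a}$ proportional to $\exp(f_w(X(1))/(\Lambda\varepsilon))$.

(ii) Let $x+h\in K$, and let $\tilde Q$ be the law of $X(t)+(1-2t)_+h$ under $Q^{x,a}$. It starts at $x+h$ and has the same terminal law as $Q^{x,a}$. Its drift is changed by $-2h$ on $[0,1/2]$ and is unchanged afterwards. Taylor's formula, (A.1), (A.2) and (3.4) give a vector $\zeta=\zeta(x,a)$ with $|\zeta|\le C$ such that

$$J(\tilde Q)\le J(Q^{x,a})-\langle\zeta,h\rangle+C_2|h|^2.\tag{3.10}$$

Using $\tilde Q$ as a competitor for the reward $f_{a+w}$, we get

$$\phi(x+h,a+w)\ge\phi(x,a)+\langle q(x,a),w\rangle+\langle\zeta,h\rangle-C_2|h|^2.$$

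Hence $\phi+C_2|x|^2$ has a supporting affine function at every point, with slope in $x$ bounded by $C$. This proves (ii).

(iii) Take $h=x'-x$. By (3.10) and (ii), the payoff of $\tilde Q$ for the reward $f_a$ is within $C$ of $\phi(x',a)$. Inequality (3.9) at $x'$ gives $\mathrm{KL}(\tilde Q|Q^{x',a})\le C/\varepsilon$. Relative entropy does not increase under a measurable map, so (iii) follows.

(iv) Conditioning on $X(0)$ shows that the left side of (3.8) is at most the right side. For the converse, choose a Borel map $x\mapsto\bar x\in K$ with finite range and $|x-\bar x|\le\eta$. Shift $Q^{\bar x,a}$ as in (ii) so that it starts at $x$, and integrate against $P_0(dx)$. By (3.10) and (ii), the payoff of the resulting law is at least $\int\phi(x,a)P_0(dx)-C\eta$. Let $\eta\to0$. □

The last lemma is finite-dimensional and uses only the properties listed in it. Put $S(p):=\sum_ip_i\log p_i$.

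**Lemma 3.6.** *Let $K$ be compact and convex. Let $\phi:K\times\mathbf R^N\to\mathbf R$ be continuous and satisfy (3.7) for some $q(x,a)\in\Sigma$. Let $U:\Sigma\to\mathbf R$ be convex and satisfy (3.8). Then $U-BS$ is concave on the relative interior of $\Sigma$ in each of the following cases.*

*(a) $\mathrm{KL}(q(x,a)|q(x',a))\le\kappa$ for all $x,x',a$, and $B=\Lambda\varepsilon(1+4e^\kappa)$.*

*(b) (A.3) holds; for some $k$ the function $\Phi:=\phi+k|x|^2$ is jointly convex; the oscillation of $\Phi(\cdot,a)$ is at most $\omega>0$ for every $a$; and $B=\Lambda\varepsilon+e^2M\omega$.*

**Proof.** *Step 1: a variance inequality.* Fix $a$ and write $q(x)=q(x,a)$. For $w\in\mathbf R^N$, put

$$\psi(x):=\langle q(x),w\rangle,\quad v(x):=\sum_iq_i(x)(w_i-\psi(x))^2,\quad r(x):=\phi(x,a+w)-\phi(x,a)-\psi(x).$$

By (3.7), uniformly in $x$ as $w\to0$,

$$0\le r(x)=O(|w|^2),\qquad v(x)\le2\Lambda\varepsilon\,r(x)+O(|w|^3).\tag{3.11}$$

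In particular $q=D_a\phi$, so $q$ is Borel. Put $\bar q:=\int q\,dP_0$ and $\bar r(w):=\int r\,dP_0$. We claim that

$$\mathrm{Var}_{\bar q}(w)=\int v\,dP_0+\mathrm{Var}_{P_0}(\psi)\le2B\,\bar r(w)+O(|w|^3).\tag{3.12}$$

In case (a), the Bretagnolle–Huber inequality [22, Lemma 2.6] gives $\sum_i\min(q_i(x),q_i(x'))\ge e^{-\kappa}/2$. Sum the inequality
$$(\psi(x)-\psi(x'))^2\le2(w_i-\psi(x))^2+2(w_i-\psi(x'))^2$$
against these minima. The result is $(\psi(x)-\psi(x'))^2\le4e^\kappa(v(x)+v(x'))$. Thus $\mathrm{Var}_{P_0}(\psi)\le4e^\kappa\int v\,dP_0$, and (3.12) follows from (3.11).

In case (b), let $m\in\mathcal M_1(K)$ be log-concave. Let $\tilde m$ be the probability measure proportional to $e^{-\Phi(\cdot,a)/\omega}m$, so that $e^{-1}m\le\tilde m\le em$. Prékopa's theorem [19] says that marginals of log-concave functions are log-concave. Applied on the affine hull of the support of $m$, it shows that
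$$w\mapsto\log\int e^{-\Phi(x,a+w)/\omega}m(dx)$$
is concave. Comparison with its tangent at $w=0$ gives

$$\log\int e^{-(\psi+r)/\omega}\,d\tilde m\le-\frac1\omega\int\psi\,d\tilde m.$$

By (3.11), the left side equals
$$-\frac1\omega\int(\psi+r)\,d\tilde m+\frac1{2\omega^2}\mathrm{Var}_{\tilde m}(\psi)+O(|w|^3),$$
uniformly in $m$. Since $r\ge0$, we obtain

$$\mathrm{Var}_m(\psi)\le e\,\mathrm{Var}_{\tilde m}(\psi)\le2e^2\omega\int r\,dm+O(|w|^3).$$

Sum this over the measures in (A.3), noting that $\sum_jc_j\le M$. Together with (3.11), this proves (3.12).

*Step 2: the Legendre transform.* Let $p$ be in the relative interior of $\Sigma$, and let $a$ be a subgradient of $U$ at $p$. By (3.8), $p$ is a subgradient of $\int\phi(x,\cdot)P_0(dx)$ at $a$. By (3.11), this means $p=\bar q$.

A finite convex function equals its biconjugate in the relative interior of its domain. So, if $\sum_i\xi_i=0$ and $|s|$ is small,

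$$U(p+s\xi)-U(p)-s\langle a,\xi\rangle=\sup_w\{s\langle w,\xi\rangle-\bar r(w)\}.$$

Adding the same constant to all $w_i$ does not change the expression in braces. We may therefore assume that $\langle p,w\rangle=0$.

Let $b>B$. By (3.12), $\bar r(w)\ge\sum_ip_iw_i^2/(2b)$ in a ball around $0$ in this subspace. Since $\bar r$ is convex and $\bar r(0)=0$, it is bounded below by a positive multiple of $|w|$ outside the ball. For small $|s|$ the supremum may thus be restricted to the ball, and

$$U(p+s\xi)-U(p)-s\langle a,\xi\rangle\le\frac{bs^2}2\sum_i\frac{\xi_i^2}{p_i}.$$

The last sum is the second derivative of $S$ at $p$ in the direction $\xi$. Since $b>B$ was arbitrary, the continuous function $U-BS$ has a nonpositive upper second symmetric derivative at every interior point, in every direction. Hence it is concave. □

## 4. Proof of our result

**Proof of Theorem 2.1.** For the first inequality, we may assume that $\nu_0$ and $\nu_1$ have finite cost. Mix their minimizers and apply Lemma 3.1. The inequality follows because $\mathrm{JS}_\theta$ does not increase on passing to terminal laws.

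For the second inequality, we may assume that $V(\nu_\theta)<\infty$. By Lemmas 3.5 and 3.6, $U-BS$ is concave in the relative interior of $\Sigma$ for every partition. Here $B$ does not depend on the partition, $\Lambda\varepsilon\le B\le e^{C/\varepsilon}$, and $B\le CM$ under (A.3).

Let $m_K$ be the uniform law on $K$ and let $0<\eta<1$. For $s\in\{0,\theta,1\}$, let $p^s$ be the vector of masses that $(1-\eta)\nu_s+\eta m_K$ gives to the cubes. These vectors lie in the relative interior of $\Sigma$. They are the images of the $\nu_s$ under one Markov kernel, so
$$\delta_\theta S(p^0,p^1)=\mathrm{JS}_\theta(p^0,p^1)\le\mathrm{JS}_\theta(\nu_0,\nu_1).$$
Consequently,

$$(1-\theta)U(p^0)+\theta U(p^1)\le(1-\eta)V(\nu_\theta)+\eta V(m_K)+B\,\mathrm{JS}_\theta(\nu_0,\nu_1).$$

For $i=0,1$, choose a measure that attains $U(p^i)$ in (3.6) up to $\eta$. As $\eta$ and the mesh tend to $0$, these measures converge weakly to $\nu_i$. The lower semicontinuity of $V$ gives (2.1). □

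We record a consequence. If $\nu\in\mathcal M_1(K)$, $V(\nu)<\infty$ and $\nu(E_k)\to1$, then

$$V(\nu(\cdot\,|E_k))\to V(\nu).\tag{4.1}$$

The lower bound is lower semicontinuity. For the upper bound, apply (2.1) to the decomposition of $\nu$ over $E_k$ and its complement, and use $V\ge0$ and $\mathrm{JS}_\theta\le-\theta\log\theta-(1-\theta)\log(1-\theta)$.

**Proof of Corollary 2.1.** Minimizers exist by (F.2) and are unique by Lemma 3.1. By (F.1), only the second inequality in (2.2) needs proof. We may assume that $\mathrm{KL}(\nu'|\nu)<\infty$, and we write $\nu'=g\nu$.

First let $g$ be bounded. For small $\theta$ we can write $\nu=(1-\theta)\tilde\nu+\theta\nu'$ with $\mathrm{KL}(\tilde\nu|\nu)=O(\theta^2)$. By (2.1), $\tilde\nu$ has finite cost. Let $\tilde Q$ be its minimizer and put $Q^\theta:=(1-\theta)\tilde Q+\theta Q'$. Lemma 3.1 and (2.1) give

$$J(Q^\theta)+\lambda\varepsilon\theta\,\mathrm{KL}(Q'|Q^\theta)\le(1-\theta)V(\tilde\nu)+\theta V(\nu')\le V(\nu)+B\theta\,\mathrm{KL}(\nu'|\nu)+O(\theta^2).$$

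The terminal law of $Q^\theta$ is $\nu$, so $J(Q^\theta)\ge V(\nu)$. It follows that
$$\lambda\varepsilon\,\mathrm{KL}(Q'|Q^\theta)\le B\,\mathrm{KL}(\nu'|\nu)+O(\theta)$$
and that $J(Q^\theta)\to V(\nu)$ as $\theta\to0$. By (F.2) and uniqueness, $Q^\theta\to Q$ weakly. Lower semicontinuity of $\mathrm{KL}$ gives (2.2).

For general $g$, apply this to $\nu'(\cdot\,|g\le k)$. By (4.1), (F.2) and uniqueness, the corresponding minimizers converge weakly to $Q'$. The relative entropies of these terminal laws with respect to $\nu$ converge to $\mathrm{KL}(\nu'|\nu)$, and we pass to the limit again. □

**Proof of Theorem 2.2.** (i) By Lemma 3.1, Lemma 3.2(i) applies to $J(Q)-E_Q[f(X(1))]$ on the laws allowed in (2.3). This gives $Q^f$ and the first inequality in (2.4). As a total variation limit, $Q^f$ is absolutely continuous with respect to $\mathcal W^{P_0}$, so it belongs to $\mathcal A$.

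Now put

$$F_f(\nu):=V(\nu)-\int f\,d\nu\quad\text{on}\quad\mathcal C_f:=\{\nu\in\mathcal M_1(K)\mid V(\nu)<\infty,\ f\in L^1(\nu)\}.$$

Its infimum is $-V^*(f)$. By Theorem 2.1, both parts of Lemma 3.2 apply with $\alpha=\lambda\varepsilon$ and $b=B$. The terminal laws of a maximizing sequence in (2.3) minimize $F_f$, so $m_*=Q^f_1$. In particular,

$$F_f(\nu)+V^*(f)\ge\lambda\varepsilon\,\mathrm{KL}(\nu|Q^f_1)\qquad(\nu\in\mathcal C_f).\tag{4.2}$$

Taking $\nu=P_1$ shows that $P_1=gQ^f_1$ for some $g$, with finite relative entropy.

Put $E_k:=\{g\le k,\ |f|\le k\}$, and apply Lemma 3.2(ii) to $g1_{E_k}/P_1(E_k)$. The measures $g_jm^j$ there converge in total variation to $P_1(\cdot\,|E_k)$, and they are carried by $E_k$, where $f$ is bounded. By the lower semicontinuity of $V$,

$$F_f(P_1(\cdot\,|E_k))+V^*(f)\le B\,\mathrm{KL}\big(P_1(\cdot\,|E_k)\,\big|\,Q^f_1\big).$$

Let $k\to\infty$. By (4.1) and dominated convergence, we obtain the second inequality in (2.4).

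(ii) Suppose that $f_n$ is admissible. By (4.2), $\mathrm{KL}(P_1|Q^n_1)<\infty$. Hence $\rho_n>0$ a.e. on $\{p_1>0\}$, and $f_{n+1}$ is defined up to a Lebesgue null set, which plays no role in (2.3). Moreover $f_{n+1}\in L^1(P_1)$, and

$$\int f_{n+1}\,dP_1=\int f_n\,dP_1+\tau\varepsilon\,\mathrm{KL}(P_1|Q^n_1).\tag{4.3}$$

We show that $V^*(f_{n+1})\le V^*(f_n)$. Let $\nu\in\mathcal C_{f_{n+1}}$. Then $f_n$ is finite $\nu$-a.e., and for large $k$ the measure $\nu^k:=\nu(\cdot\,|\,|f_n|\le k)$ lies in $\mathcal C_{f_n}\cap\mathcal C_{f_{n+1}}$. The entropy inequality gives
$$\int\log\frac{p_1}{\rho_n}\,d\nu^k\le\mathrm{KL}(\nu^k|Q^n_1).$$
Together with (4.2), this yields

$$F_{f_{n+1}}(\nu^k)\ge-V^*(f_n)+(\lambda-\tau)\varepsilon\,\mathrm{KL}(\nu^k|Q^n_1)\ge-V^*(f_n).$$

By (4.1), the same bound holds for $\nu$. Thus $V^*(f_{n+1})\le V^*(f_n)$, and $f_{n+1}$ is admissible.

With (4.3) this proves the first inequality in (2.5). The second follows from (2.4). Then (2.6) follows from (2.4) and (F.1).

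It remains to prove that the $f_n$ converge. Put $h_n:=\mathrm{KL}(P_1|Q^n_1)$, which decays exponentially by (2.5). By Pinsker's inequality,

$$\int\Big|\log\frac{p_1}{\rho_n}\Big|\,dP_1\le h_n+2\int(\rho_n-p_1)_+\,dx\le h_n+\sqrt{2h_n}.$$

So $f_n$ converges in $L^1(P_1)$ and $P_1$-a.e. Call the limit $f_\infty$, and set it equal to $-\infty$ off $\{p_1>0\}$.

Any $\nu\in\mathcal C_{f_\infty}$ is absolutely continuous with respect to $P_1$. Put $\nu^k:=\nu(\cdot\,|\sup_n|f_n|\le k)$. Dominated convergence and $D(f_n)\to0$ give

$$\int f_\infty\,d\nu^k-V(\nu^k)\le\lim_nV^*(f_n)=\int f_\infty\,dP_1-V(P_1).$$

Let $k\to\infty$, using (4.1), and take the supremum over $\nu$. This shows that $D(f_\infty)=0$. □

**Remark 4.1.** Let $P_0,P_1\in\mathcal M_1(\mathbf R^d)$ be arbitrary with finite cost, and start from $f_0=0$ on $\mathbf R^d$. At step $n$, allow in (2.3) the laws of finite cost with initial law $P_0$ under which $f_0,\dots,f_n$ are all integrable. No truncation is then needed, and Lemmas 3.1 and 3.2(i) alone give the first inequality in (2.5). Hence
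$$\sum_n\mathrm{KL}(P_1|Q^n_1)\le\frac{V(P_0,P_1)}{\tau\varepsilon}.$$
This is the analogue of Léger's estimate [12].

**Proof of Theorem 2.3.** For laws $\pi$ on $K\times\mathcal Y$ with first marginal $P_0$, put
$$J(\pi):=\int c\,d\pi+\varepsilon\mathrm{KL}(\pi|P_0\otimes P_1).$$
Let $V(\nu)$ be the infimum of $J$ when the second marginal is $\nu$. The functional $J$ is nonnegative, has weakly compact sublevel sets, and satisfies $\delta_\theta J=\varepsilon\,\mathrm{JS}_\theta$. So (F.2) and Lemma 3.1 hold for it, with $\lambda=\Lambda=1$.

Take a finite Borel partition $(K_i)$ of $\mathcal Y$ of small mesh, and discard its $P_1$-null cells. Define $U$ as in (3.6), and put

$$\phi(x,a):=\varepsilon\log\sum_i\int_{K_i}e^{(a_i-c(x,y))/\varepsilon}P_1(dy).$$

With $q=D_a\phi$, both inequalities in (3.7) are equalities. Identity (3.8) is the Gibbs variational principle.

By Hölder's inequality, $\phi+A|x|^2$ is jointly convex, because each exponent $a_i-c(x,y)+A|x|^2$ is. Its oscillation in $x$ is at most $A(1+\max_K|x|^2)$. Hence Lemma 3.6(b) applies with $B=B'$.

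The proof of (2.1) now applies with $P_1$ in place of $m_K$. The proofs of (2.4) and (2.5) then apply with densities taken relative to $P_1$.

The maximizer for the reward $f_n$ is $e^{(f_n-\phi_n-c)/\varepsilon}P_0\otimes P_1$, and $V^*(f_n)=\int\phi_n\,dP_0$. So the iteration in the theorem is (1.3) with $\tau=1$, and the quantity to be estimated is $D(f_n)$. Finally, $D(0)\le V(P_1)\le A$. □

## Appendix

**Proof of Proposition 2.1.** Put $I_+:=[1,1+\varepsilon]$ and $I_-:=-I_+$. Let $p_1$ equal $3/(4\varepsilon)$ on $I_+$, $1/(4\varepsilon)$ on $I_-$, and $0$ elsewhere. Let $g_\varepsilon$ be the centered Gaussian density of variance $\varepsilon$. Joining independent end points by Brownian bridges gives

$$V(P_1)\le\varepsilon\iint\log\frac{p_1(y)}{g_\varepsilon(x-y)}\,P_0(dx)P_1(dy)\le C.$$

For this Lagrangian, the law of $(X(0),X(1))$ under $Q^n$ is
$$e^{(f_n(y)-\phi_n(x))/\varepsilon}g_\varepsilon(x-y)\,P_0(dx)\,dy\qquad(y\in K),$$
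where $\phi_n$ normalizes the conditional laws. Hence

$$\rho_n=e^{f_n/\varepsilon}k_n,\qquad e^{f_{n+1}/\varepsilon}=\frac{p_1}{k_n},\qquad k_n(y):=\int g_\varepsilon(x-y)e^{-\phi_n(x)/\varepsilon}P_0(dx).$$

We have $|(\log k_n)'|\le3/\varepsilon$ on $K$. So, for $n\ge1$, both $f_n/\varepsilon$ and $\log\rho_n$ oscillate by at most $6$ on each of $I_+$ and $I_-$.

Put $s_n:=f_n(1)-f_n(-1)$. Since $k_0$ is even, $s_1=\varepsilon\log3$. For $n\ge1$, given $X(0)=x$, the odds of ending in $I_+$ rather than in $I_-$ are $\exp((s_n+2x)/\varepsilon+O(1))$, uniformly in $n$ and $x$. If $|s_n|\le1/10$ and $\varepsilon$ is small, it follows that

$$Q^n_1(I_+)=\frac12+\frac{s_n}4+O(\varepsilon)\in[0.45,\,0.55].$$

In that case $\varepsilon\rho_n(\pm1)$ is bounded above and below by positive constants, and (1.3) gives $|s_{n+1}-s_n|\le C\varepsilon$.

By induction there is $c_1>0$ such that $Q^n_1(I_+)\le0.55$ for $1\le n\le2c_1/\varepsilon$. Since $P_1(I_+)=0.75$, Pinsker's inequality gives $\mathrm{KL}(P_1|Q^n_1)\ge0.08$ for these $n$. By (2.5), for small $\varepsilon$ and $n\le c_1/\varepsilon$,

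$$D(f_n)\ge\varepsilon\sum_{k\ge n}\mathrm{KL}(P_1|Q^k_1)\ge0.04\,c_1.\qquad□$$
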